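# Minimax Transport of Causal Effects across Networks under Hidden Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment on one network is often used to predict a causal effect on another. The transport theorem of Du et al. (2026) justifies this under stratified interference, overlap, and a separation condition on a selection diagram. We determine how accurately the effect can be transported without these conditions. Our diagrams allow several rounds of contagion, unrecorded rounds, and hidden shocks shared within a measurement wave. The target effect is a polynomial in parameters indexed by small motifs. Each motif $J$ has a weight $a_J$ computed from the target and a count $m_J$ computed from the source. For every pair of bounded-degree networks with discrete covariates, the minimax error from one experiment on $n$ nodes lies between constant multiples of $\max_J a_J/\sqrt{m_J+\operatorname{polylog}n}$ and $\max_J a_J/\sqrt{m_J+1}$. Thus all the non-matching data in a network are worth at most polylogarithmically many matching observations. The logarithmic term cannot be removed: some effects are consistently estimable although a required motif never occurs in the source.

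## 1 Introduction

Network experiments in economics and public health are usually meant to guide decisions elsewhere. Because people respond to those around them, the effect of a programme depends on how they are connected, and it can change when the network does.

Consider a ministry that randomizes insurance information sessions in a rural district. It surveys awareness after a month and records take-up after a year. It now wants the effect in a town. Between surveys, news passed unobserved from friend to friend, and households with a common friend heard the same rumours. Friendship circles in the town are also more tightly knit. How well can the town's effect be predicted from the one experiment?

Theorem 1 of Du et al. (2026) gives a transport formula under three conditions. An outcome must respond to treatment only through the node's own treatment and a summary of its neighbours' treatments. Every target context must be well represented in the source. Finally, the context must separate the outcome from all differences between the domains. Contagion violates the first condition, a new topology can violate the second, and shared shocks can violate the third. The theorem does not say what is achievable then.

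A criterion for identification would not settle the question either. Shared shocks make observations dependent across the entire source network, so large patterns carry information about small patterns that are absent. We show that an effect can be unidentified from every network in a sequence while its estimation error tends to zero along that sequence. We therefore study the minimax error itself.

We make three contributions.

- We extend the transport formula to contagion with hidden variables and give an estimator whose error bound needs no overlap assumption.
- We prove a matching lower bound for each pair of bounded-degree networks (Theorem 1, our main result). The bounds agree up to constants once each required motif has polylogarithmically many copies, and up to logarithmic factors always.
- We show that a logarithmic term is necessary. For one target, three sources with identical degrees give root-$n$, logarithmic, and non-vanishing error (Theorem 2).

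## 2 Related Work

Our results draw on four lines of work.

**Causal inference under network interference.** Hudgens and Halloran (2008) and Aronow and Samii (2017) define effects through summaries of neighbours' treatments. Auerbach, Guo, and Tabord-Meehan (2021) pool nodes with similar rooted neighbourhoods. Kandiros, Harshaw, and Sävje (2026) bound minimax rates, and Loomba and Eckles (2026) transport between assignment policies. These last two papers evaluate the effect on the experimental network.

**Transport between networks.** Selection diagrams are due to Pearl and Bareinboim (2011). Du et al. (2026) bring them to networks and are closest to this paper. Viviano (2025) and Ananth (2026) learn policies for a new population under exposure mappings and support conditions, and Ananth also gives a minimax lower bound on regret. Hoshino (2025) bounds the effect when the target network is unobserved.

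**Shared mechanisms.** Van der Laan (2014) uses mechanisms common to all nodes to estimate longitudinal effects in a network. Ejaz and Bareinboim (2026) and Rabel and Runge (2026) give identification results for repeated mechanisms with hidden variables. Our transport formula is in this tradition. It combines the factorisation of Tian and Pearl (2002) with parameters for connected sets, as in Drton and Richardson (2008). To our knowledge, a matching lower bound for one dependent source network is new.

**Tools for lower bounds.** Varying the densities of connected graphs through disjoint unions goes back to Erdős, Lovász, and Spencer (1979). The maps we count are graph fibrations (Boldi and Vigna 2002). Matching moments with Chebyshev polynomials is standard; see Kong and Valiant (2017). Our information bound applies a Dobrushin (1970) comparison argument to the deletion recursion for polymer models (Scott and Sokal 2005).

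## 3 Transportability Framework

We first fix the data and the estimands. We then define the diagrams, derive the transport formula, and state the minimax theorem.

### 3.1 Setup and Notation

The source $\Pi$ and the target $\Pi^*$ have simple undirected networks on $n$ and $n^*$ nodes. Each node carries three sorts of variables.

- *Inputs* are known in both domains. They may include covariates, structural features, neighbour aggregates, the treatment $T_i$, and a neighbour treatment level $E_i$.
- *Recorded* variables are measured in $\Pi$ only. One is the outcome $Y\in[0,1]$. Every other recorded variable $X$ has a known range $\{0,\dots,q_X-1\}$ with $q_X\ge2$. We put $q_Y=2$ and $q=\max_Xq_X$.
- *Hidden* variables are never measured and have arbitrary standard Borel ranges.

We condition on both networks and all inputs, including the realised source assignment. These are independent of the noise that generates the remaining variables.

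### 3.2 Effect Definitions and Problem Formulation

An intervention fixes the treatment inputs of all target nodes.

**Definition 1 (Transported Effect).** Given two interventions $\mathbf t_i,\mathbf t_i'$ for each target node $i$, let
$$
\tau=\frac1{n^*}\sum_i\Big(\mathbb E^*[Y_i\mid\mathrm{do}(\mathbf t'_i)]-\mathbb E^*[Y_i\mid\mathrm{do}(\mathbf t_i)]\Big).\tag{1}
$$
This is a *direct*, *spillover*, or *total* effect when the two interventions differ in the treatment of $i$, of other nodes, or of both.

**Problem formulation.** An estimator knows both networks and their inputs, and it sees one realisation of the recorded variables in $\Pi$. We seek
$$
\mathcal R=\inf_{\hat\tau}\sup_M\big(\mathbb E_M(\hat\tau-\tau)^2\big)^{1/2},
$$
where $M$ ranges over the models defined next. The networks are fixed in this supremum.

### 3.3 Network Selection Diagrams

**Definition 2 (Network Selection Diagram).** A diagram is an acyclic graph on the variables, with *own* arrows $X'\to X$ and *neighbour* arrows $X'\rightsquigarrow X$. Inputs have no parents and $Y$ has no children. Selectors mark the non-input variables whose mechanisms may differ between domains. The inputs and the networks may differ arbitrarily.

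A network with inputs turns the diagram into a *ground graph*. It has a vertex $X_i$ for each non-input variable $X$ and node $i$. If $X$ receives neighbour arrows, there is also a hidden message vertex $X_{j\to i}$ for each neighbour $j$ of $i$. An own arrow gives $X'_i\to X_i$, and a neighbour arrow gives $X'_j\to X_{j\to i}\to X_i$. The *kind* of a vertex is "$X$" or "message to $X$".

Inputs are stored in labels rather than drawn as vertices. The *label* of a vertex consists of its kind and the values of the inputs pointing to it. In the target, it also carries a star if its variable is selected.

A *model* assigns to each label a probability kernel. The kernel generates the value of a vertex from the multiset of (kind, value) pairs of its parents, using independent noise at each vertex. Both domains use the same kernels, and kernels with different labels are unrelated. Since messages can copy their parents, a node may respond in any way to the multiset of its neighbours' states.

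**Assumption 1 (Waves).** Each hidden variable reaches at most one recorded variable through directed paths whose interior variables are hidden.

Thus arbitrary hidden dynamics may run between two measurement waves, but no hidden variable bypasses a wave that it affects. The assumption always holds when only $Y$ is recorded, as in Du et al. (2026).

**Assumption 2 (Noisy States).** For a fixed $\varepsilon\in(0,1/q)$, every recorded variable other than $Y$ takes each of its values with probability at least $\varepsilon$, whatever its parents' values.

Neither assumption compares the two networks.

### 3.4 The Transport Formula

The *body* of a recorded vertex $v$ consists of $v$ and the hidden vertices that reach $v$ through hidden vertices only. Two recorded vertices are *linked* if their bodies meet. For sets of recorded vertices, "connected" and "component" always refer to these links. The body of a set $B$ is the union of its members' bodies, and $\partial B$ is the set of recorded parents of vertices in that body. By Assumption 1, a connected set $B$ contains vertices of a single variable, so $B\cap\partial B=\emptyset$.

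Let $x$ assign a value in $\{0,\dots,q_v-1\}$ to every recorded vertex $v$. Write $\mathbb E_x$ for expectation over the hidden vertices when every recorded parent is frozen at $x$. Let $p_v(y)$ be the probability that $v$ outputs $y$ given these frozen and hidden parents. For an outcome vertex, $p_v(1)$ denotes its conditional mean and $p_v(0)=1-p_v(1)$. For connected $B$, define
$$
\theta(B,x)=\mathbb E_x\prod_{v\in B}\big(p_v(x_v)-1/q_v\big)\in[-1,1].
$$

**Definition 3 (Motif).** Let $B$ be connected and let $x$ be nonzero on $B$. Take the body of $B$, with the arrows between its vertices. *Tag* each vertex with its label and the multiset of (kind, value) pairs of its recorded parents. *Mark* each $v\in B$ with $x_v$. The isomorphism class $J$ of this graph is a *motif*. A connected set is a *copy* of $J$ if it yields $J$ for some $x$.

The value $\theta(B,x)$ depends only on the motif, so we write it as $\theta_J$. Zero values need no further parameters. Since $\sum_y(p_v(y)-1/q_v)=0$,
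$$
\theta(B,x)=(-1)^{|\{v\in B:\,x_v=0\}|}\sum_{x'}\theta(B,x'),\tag{2}
$$
where $x'$ runs over all ways of replacing the zeros on $B$ by nonzero values.

The *cone* of an outcome vertex $o$ consists of $o$ and its ancestors. If $O$ is its set of recorded vertices, form
$$
\sum_{x_O:\,x_o=1}\ \sum_{U\subseteq O}\ \prod_{v\in O\setminus U}\frac1{q_v}\prod_{B\text{ a component of }U}\theta(B,x).\tag{3}
$$
Replace each expectation in (1) by (3) for the corresponding cone, and substitute (2). This gives the *transport polynomial* $\Psi$ in the variables $\theta_J$. Its coefficients involve no outcome data.

**Proposition 1 (Transport Formula).** *In every model, $\tau=\Psi(\theta)$. If $\theta_J$ occurs in $\Psi$ and a source set $B$ yields $J$ at $x$, then*
$$
\theta_J=\mathbb E\Big[\prod_{v\in B}\big(\mathbf 1\{X_v=x_v\}-1/q_v\big)\,\Big|\,X_{\partial B}=x_{\partial B}\Big],\tag{4}
$$
*where $X_v$ is the value of $v$, and the indicator is replaced by $Y_v$ for an outcome vertex.*

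This holds for arbitrary degrees and input values. The proof is in Appendix A.

### 3.5 Minimax Transportability of Network Causal Effects

For each motif $J$, define two numbers.

- The *weight* $a_J$ is the sum of the absolute coefficients of the monomials of $\Psi$ that contain $\theta_J$.
- The *count* $m_J$ is the number of copies of $J$ in the source.

Let $s$ be the size of the largest connected set in the source, and put $\ell=\min\{s,1+\log n\}$.

From now on, degrees are at most $\Delta$ and inputs lie in a fixed finite set. Positive constants $c,C,\gamma$ depend only on the diagram, $\Delta$, that set, the recorded ranges, and $\varepsilon$. They do not depend on the networks, the assignment, or the interventions.

**Theorem 1 (Minimax Transportability).** *Under Assumptions 1 and 2, for every source, every target, and every effect of the form (1),*
$$
c\,\max_J\frac{a_J}{\sqrt{m_J+\ell^{\gamma}}}\ \le\ \mathcal R\ \le\ C\,\max_J\frac{a_J}{\sqrt{m_J+1}}.\tag{5}
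$$
*The estimator of Section 4 attains the upper bound. Moreover, the source law determines $\tau$ if and only if $m_J\ge1$ whenever $a_J>0$.*

The proof is in Appendices B and C. The two sides of (5) agree up to constants if $s$ is bounded, or if every motif with positive weight has at least $\ell^\gamma$ copies. In all cases they agree up to a power of $\log n$, even when one connected set spans the source.

The weights have a direct graphical reading. Let $f_J$ be the fraction of target nodes for which at least one of the two cones contains a copy of $J$.

**Proposition 2 (Weights and Frequencies).** *Always $a_J\le Cf_J$. Suppose that the label of $Y_i$ under $\mathbf t_i'$ differs from that of $Y_j$ under $\mathbf t_j$ for all $i,j$. Then $a_J\ge cf_J$ for every motif whose tags contain no recorded value $0$.*

The label condition holds whenever $Y$ reads $(T,E)$ and we contrast two distinct pairs $(t,e)$ and $(t',e')$. The proof is in Appendix A.

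## 4 Method

The estimator has three steps.

**Compiling the target.** Compute $\Psi$ from (1)–(3) and list the motifs with $a_J>0$.

**Estimating each motif.** List the source copies of $J$. Greedily choose a maximal subfamily in which no two copies share an ancestor, counting each vertex as its own ancestor. For each chosen copy $B$, fix values $x$ that yield $J$. Call the copy *active* if the observed $X_{\partial B}$ equals $x_{\partial B}$. Let $\hat\theta_J$ be the average of the product in (4) over the active copies, or $0$ if there are none.

**Substitution.** Return $\hat\tau=\Psi(\hat\theta)$.

The numbers $a_J$ and $m_J$ are available before any outcome is measured. Du et al. (2026) observe empirically that a structural gap between two networks predicts transport error. Theorem 1 supplies a discrepancy for which such a prediction holds in both directions.

## 5 Worked Examples

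We apply the theorem to three diagrams.

### 5.1 Stratified Interference

Let $Y$ be the only non-input variable, reading the context $\mathbf w$ and the pair $(T,E)$. This is the diagram of Du et al. (2026). Motifs are triples $(t,e,\mathbf w)$ with parameter $\mu(t,e,\mathbf w)-\frac12$, where $\mu$ is the interventional mean. Proposition 1 becomes
$$
\tau=\sum_{\mathbf w}P^*(\mathbf w)\big[\mu(t',e',\mathbf w)-\mu(t,e,\mathbf w)\big],
$$
with $P^*$ the distribution of contexts among target nodes. Averaging over random contexts gives their three transport formulas.

Here $s=1$. Hence $\mathcal R$ has the order of the largest ratio $P^*(\mathbf w)/\sqrt{1+m_J}$ over the motifs of the two contrasted pairs, whether or not overlap holds. If a selector points to $Y$, all these counts are zero and the error is of constant order.

### 5.2 Recorded and Unrecorded Contagion

Let $X^0$ read a node's covariates and treatment. Let each later round read the previous one through an own arrow and a neighbour arrow, and let $Y=X^L$. Treatments now act at distance up to $L$.

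If all rounds are recorded, every motif has one recorded vertex. Any source node with the same inputs and degree provides a copy. Suppose each combination of covariates, treatment, and degree used in the target occurs at least $\delta n$ times in the source. Then $\mathcal R\le C/\sqrt{\delta n}$, however the networks differ in clustering.

If the intermediate rounds are hidden, each motif in $\Psi$ is an entire cone, which must be matched to depth $L$. Recording intermediate waves therefore reduces the structural similarity that transport requires.

### 5.3 Where Matching Degrees Is Not Enough

Take a hidden shock $H$, a recorded binary state $X$, and the arrows
$$
H\rightsquigarrow X,\qquad X\to Y,\qquad X\rightsquigarrow Y,\qquad T\to Y.
$$
There are no selectors. The target is a triangle and $\tau$ is the direct effect. Each source below is a disjoint union of cycles, in which half the cycles of each length are treated. All nodes in both domains have degree two.

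**Theorem 2 (Three Regimes).**

1. *If the source consists of hexagons, then $\mathcal R\asymp n^{-1/2}$.*
2. *If it consists of pentagons, then $\mathcal R\asymp1$.*
3. *Let $K\ge3$ be odd, and let the source have $16^K$ cycles of each odd length from $5$ to $K+2$. Then the source law does not determine $\tau$ for any $K$, yet*
$$
c(\log n)^{-\gamma/2}\le\mathcal R\le C/\log n.
$$

In the third regime a motif of weight at least one has no copy. So the term $\ell^\gamma$ in (5) cannot be replaced by anything of order $o(\log^2n)$. The proof is in Appendix D.

## 6 Conclusion

We characterised the error of transporting a causal effect from a single network experiment, with no assumption of overlap or stratified interference. The error is governed by how often the source contains the motifs that the target needs. Other patterns can help, but only as much as polylogarithmically many copies.

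The rates require bounded degrees and finitely many input values. The constants grow quickly with the depth of the diagram, and we have not optimised $\gamma$. Hidden traits that persist across recorded waves fall outside Assumption 1, and their minimax rates remain open.

## References

- Ananth, A. 2026. Optimal treatment assignment rules on networked populations. arXiv:2610.32735.
- Aronow, P. M.; and Samii, C. 2017. Estimating average causal effects under general interference. *Annals of Applied Statistics* 11.
- Auerbach, E.; Guo, H.; and Tabord-Meehan, M. 2021. The local approach to causal inference under network interference. arXiv:2105.03810.
- Boldi, P.; and Vigna, S. 2002. Fibrations of graphs. *Discrete Mathematics* 243.
- Dobrushin, R. L. 1970. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications* 15.
- Drton, M.; and Richardson, T. S. 2008. Binary models for marginal independence. *JRSS B* 70.
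- Du, X.; Li, J.; Liu, L.; Cheng, D.; Liu, J.; and Le, T. D. 2026. Transportable causal effect estimation across networks under interference. arXiv:2608.18932.
- Ejaz, A.; and Bareinboim, E. 2026. Relational structural causal models. arXiv:2606.14892.
- Erdős, P.; Lovász, L.; and Spencer, J. 1979. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*.
- Hoshino, T. 2025. Evaluating policy effects under network interference without network information. arXiv:2510.14415.
- Hudgens, M. G.; and Halloran, M. E. 2008. Toward causal inference with interference. *JASA* 103.
- Kandiros, V.; Harshaw, C.; and Sävje, F. 2026. A design-based minimax theory for network experiments. arXiv:2608.04909.
- Kong, W.; and Valiant, G. 2017. Spectrum estimation from samples. *Annals of Statistics* 45.
- Loomba, S.; and Eckles, D. 2026. Off-policy causal estimation in networks. arXiv:2609.02756.
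- Lovász, L. 2012. *Large Networks and Graph Limits*. AMS.
- Pearl, J.; and Bareinboim, E. 2011. Transportability of causal and statistical relations: A formal approach. In *AAAI*.
- Rabel, M.; and Runge, J. 2026. Symmetries and causality: Causal effect identification beyond IID data. arXiv:2609.03697.
- Scott, A. D.; and Sokal, A. D. 2005. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics* 118.
- Tian, J.; and Pearl, J. 2002. A general identification condition for causal effects. In *AAAI*.
- van der Laan, M. J. 2014. Causal inference for a population of causally connected units. *Journal of Causal Inference* 2.
- Viviano, D. 2025. Policy targeting under network interference. *Review of Economic Studies* 92.

## Appendix A. Proofs of the Propositions

Fix a constant $\kappa$ bounding the number of ancestors and the number of descendants of every ground vertex, including the vertex itself. Let $\mathcal J$ be the finite set of motifs that can occur in a cone under our bounds on degrees and inputs. Each has at most $\kappa$ vertices, and $\Psi$ has degree at most $\kappa$.

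Write $N[B]$ for $B$ together with all vertices linked to it. With $D=\kappa^2$, we have $|N[B]|\le D|B|$. Each vertex lies in at most $D^{2k}$ connected sets of size $k$, since such a set is determined by a walk around a spanning tree.

**Proof of Proposition 1.** Replace each outcome by a coin whose success probability is that outcome. This preserves means and affects no other vertex. If a set $U$ of recorded vertices contains all its recorded ancestors, then multiplying the kernels and integrating out the hidden ancestors gives
$$
P(X_U=x_U)=\mathbb E_x\prod_{v\in U}p_v(x_v).\tag{6}
$$
Apply this to a cone. Write each factor as $1/q_v+(p_v(x_v)-1/q_v)$ and expand. Under $\mathbb E_x$, the factor at $v$ depends only on noise in the body of $v$, so expectations factorise over components. Thus (3) is the mean of the outcome, and $\tau=\Psi(\theta)$.

For (4), note that no vertex in the body of $B$ is an ancestor of a vertex of $\partial B$. Otherwise, by Assumption 1, the first recorded vertex on the path would belong to the same variable as $B$. Continuing the path into $B$ would give a cycle in the diagram.

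Hence the noise in the body is independent of $X_{\partial B}$, and conditioning on $X_{\partial B}$ is the same as freezing it. The conditioning event has probability at least $\varepsilon^{|\partial B|}$. Integrating out the separate noises of the vertices of $B$ gives (4). ∎

**Proof of Proposition 2.** The polynomial of each cone has bounded coefficients and boundedly many terms. It involves $\theta_J$ only if the cone contains a copy of $J$. This gives $a_J\le Cf_J$.

For the converse, suppose a set $U$ in (3) contains a vertex $v\ne o$ outside $\partial U$. Then $x_v$ appears in no tag, and the sum over $x_v$ vanishes identically by (2). Discard these sets. Every remaining nonempty $U$ contains $o$, because its topologically last vertex lies outside $\partial U$. The values of all its other vertices appear in tags.

A nonconstant monomial with no zero in its tags therefore arises only from terms in which $x$ is nonzero on $U$. Each such term has coefficient at least $q^{-\kappa}/n^*$ in absolute value. Its sign is determined by the label of its outcome motif, so these terms do not cancel.

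Now let $B$ be a copy of $J$ in a cone, and extend its nonzero values on $B\cup\partial B$ by ones. Fix a topological order of the variables. Let $U$ consist of $B$ and all recorded vertices of the cone that belong to later variables. Each vertex of $U$ other than $o$ lies in $\partial U$, as one sees by following a path to $o$. So $U$ is not discarded, and $B$ is one of its components. Summing over target nodes gives $a_J\ge q^{-\kappa}f_J$. ∎

## Appendix B. The Upper Bound in Theorem 1

A copy of $J\in\mathcal J$ shares ancestors with boundedly many other copies. The greedy step therefore selects $m'\ge cm_J$ copies. They depend on disjoint sets of noises, and each is active with probability at least $\pi=\varepsilon^{\kappa^2}$.

Given which copies are active, their products in (4) are independent, lie in $[-1,1]$, and have mean $\theta_J$. The number $N_J$ of active copies dominates a $\mathrm{Binomial}(m',\pi)$ variable. Hence
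$$
\mathbb E(\hat\theta_J-\theta_J)^2\le\mathbb E\frac{2}{N_J+1}\le\frac{2}{(m'+1)\pi}\le\frac{C}{m_J+1}.
$$
On $[-1,1]^{\mathcal J}$ we have $|\partial\Psi/\partial\theta_J|\le\kappa a_J$, so
$$
|\hat\tau-\tau|\le\kappa\sum_{J\in\mathcal J}a_J|\hat\theta_J-\theta_J|.\tag{7}
$$
Minkowski's inequality and the bound on $|\mathcal J|$ give the upper bound in (5). Sufficiency of the identification condition follows from Proposition 1. ∎

## Appendix C. The Lower Bound in Theorem 1

We construct two models that differ at a chosen motif and agree at all other motifs up to logarithmic size. We then show that their effects differ while their source laws are close. Fix the constants
$$
\alpha=\frac1{8D},\qquad\zeta=\frac{\alpha}{2^DD^2},\qquad\eta=\min\Big\{\frac\zeta q,\ \frac1q-\varepsilon\Big\}.
$$

### C.1 Models That Count Fibrations

A *stock* $A$ is a finite disjoint union of motifs with a number $\omega_a\ge0$ on each vertex $a$. Its *mass* is $\sum_a\omega_a$. A stock of mass at most $\eta$ defines a model as follows.

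Hidden values are hidden vertices of $A$ or a symbol $\bot$. A ground vertex $w$ can compute its tag from its label and its recorded parents. Call $a\in A$ *available* to $w$ if the tags agree and the values of the hidden parents of $w$ list the parents of $a$, each exactly once.

- A hidden $w$ takes each available value $a$ with probability $\omega_a$, and takes $\bot$ otherwise.
- A recorded $w$ takes $y\ne0$ with probability $1/q_w+\sum\omega_a$, summed over the available $a$ marked $y$. It takes $0$ otherwise.

Outcomes are binary in this model. For every value $y$ we have $|p_w(y)-1/q_w|\le\eta$, so Assumption 2 holds. Write $\theta_I(A)$ for the motif parameters of this model.

A *fibration* $\varphi:I\to A$ is a vertex map that preserves tags and marks and sends the parents of each $w$ bijectively onto the parents of $\varphi(w)$.

**Lemma 1.** *For every motif $I$,*
$$
\theta_I(A)=\sum_{\varphi:I\to A}\ \prod_{w\in I}\omega_{\varphi(w)},
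$$
*where the sum is over fibrations. In particular, $\theta_I$ is additive over disjoint unions of stocks of total mass at most $\eta$.*

*Proof.* The centred factor at a recorded vertex is the sum of $\omega_a$ over the available $a$ with the required mark. If a hidden vertex of $I$ takes $\bot$, then nothing is available to its descendants in $I$. One of these is recorded, so the product vanishes.

Expanding over the remaining hidden values and the available choices at recorded vertices gives exactly the fibrations, with the stated products. Since $I$ is connected as an undirected graph, each fibration maps it into one component of $A$. This gives additivity. ∎

### C.2 Moving a Single Motif

**Lemma 2.** *Let $K\ge1$ and $0\le\delta\le1/(4K^2)$. There are numbers $\lambda_1^\pm,\dots,\lambda_K^\pm\in(0,1)$ with*
$$
\sum_j(\lambda_j^+)^k-\sum_j(\lambda_j^-)^k=\delta\,\mathbf 1\{k=1\}\qquad(0\le k\le K).
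$$

*Proof.* Let $P$ be the monic Chebyshev polynomial of degree $K$ for $[0,1]$, with roots $\lambda_j^-$. Write $\|\cdot\|$ for the supremum norm on $[0,1]$. Markov's inequality states that $\|f'\|\le2K^2\|f\|$ for polynomials of degree at most $K$. By the mean value theorem, the operator $\mathsf Df(z)=(f(z)-f(0))/z$ obeys the same bound.

The polynomial part of $P(z)e^{-\delta/z}$ is the monic polynomial
$$
\tilde P=\sum_{r=0}^K\frac{(-\delta)^r}{r!}\mathsf D^rP.
$$
It satisfies $\|\tilde P-P\|\le(e^{1/2}-1)\|P\|<\|P\|$. Since $P$ alternates between $\pm\|P\|$ at $K+1$ points of $[0,1]$, the polynomial $\tilde P$ has $K$ roots $\lambda_j^+$ in $(0,1)$.

As $z\to\infty$, we have $\tilde P=Pe^{-\delta/z}+O(1/z)$. Therefore
$$
-\sum_{k\ge1}\frac{\sum_j(\lambda_j^+)^k-\sum_j(\lambda_j^-)^k}{kz^k}=\log\frac{\tilde P(z)}{P(z)}=-\frac\delta z+O(z^{-K-1}).
$$
Comparing coefficients proves the claim for $1\le k\le K$. The case $k=0$ is immediate. ∎

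**Lemma 3.** *Let $J$ be a motif with $r\le K$ vertices, let $0<\beta\le\eta$, and let*
$$
0<d\le\Big(\frac{\beta}{4rK^2(2K)^r}\Big)^r.
$$
*There are stocks $A^\pm$, each of mass at most $\beta$, such that every motif $I$ with at most $K$ vertices satisfies*
$$
\theta_I(A^+)-\theta_I(A^-)=d\,\mathbf 1\{I=J\}.
$$

*Proof.* Put $u=\beta/(r(2K)^r)$ and take the numbers of Lemma 2. For every choice of $(\sigma_a,j_a)\in\{+,-\}\times\{1,\dots,K\}$ at the vertices $a$ of $J$, create one instance of $J$ with $\omega_a=u\lambda_{j_a}^{\sigma_a}$. Place it in $A^+$ or $A^-$ according to the product of the signs. The combined mass is at most $\beta$.

By Lemma 1,
$$
\theta_I(A^+)-\theta_I(A^-)=u^{|I|}\sum_{\varphi:I\to J}\prod_{a\in J}\Big(\sum_j(\lambda_j^+)^{|\varphi^{-1}(a)|}-\sum_j(\lambda_j^-)^{|\varphi^{-1}(a)|}\Big).
$$
All fibres have size at most $K$. By Lemma 2, a term vanishes unless every fibre has size one. A bijective fibration is an isomorphism, so the difference equals $|\mathrm{Aut}(J)|(u\delta)^r\,\mathbf 1\{I=J\}$. Choose $\delta\le1/(4K^2)$ to make the coefficient equal to $d$. ∎

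### C.3 Separating the Effects

Because $\Psi$ is nonlinear, moving $\theta_J$ need not move the effect at every parameter value. A common background fixes this. Let $\mathbf e_J$ be the coordinate vector of $J$ in $\mathbb R^{\mathcal J}$.

**Lemma 4.** *Let $A^\pm$ have mass at most $\eta/2$. Suppose their parameter vectors on $\mathcal J$ differ by $d\mathbf e_J$, with $0<d\le1$. There is a stock $A^0$ of mass at most $\eta/2$ such that the effects in the models of $A^0\sqcup A^+$ and $A^0\sqcup A^-$ differ by at least $ca_Jd$.*

*Proof.* Apply Lemma 3 to each $I\in\mathcal J$ with $K=\kappa$, $\beta=\eta/(2\kappa|\mathcal J|)$, and a common constant difference $d_0>0$. This gives stocks $A_I^\pm$.

For $\nu\in\{0,\dots,\kappa\}^{\mathcal J}$, let $A^0_\nu$ contain $\nu_I$ instances of $A_I^+$ and $\kappa-\nu_I$ instances of $A_I^-$, for every $I$. Its mass is at most $\eta/2$. By additivity, the parameter vectors of $A^0_\nu\sqcup A^-$ and $A^0_\nu\sqcup A^+$ are
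$$
z+d_0\nu\qquad\text{and}\qquad z+d_0\nu+d\mathbf e_J,
$$
for some $z\in[-1,1]^{\mathcal J}$ that does not depend on $\nu$.

Let $V$ be the span of the monomials of degree at most $\kappa$ that contain $\theta_J$, normed by the sum of absolute coefficients. For $F\in V$, define
$$
\Phi(F,z,d)=\max_\nu\Big|\int_0^1\partial_JF(z+d_0\nu+yd\mathbf e_J)\,\mathrm dy\Big|.
$$
If $F\neq0$, the polynomial $z'\mapsto\int_0^1\partial_JF(z'+yd\mathbf e_J)\,\mathrm dy$ is nonzero, because it has the same leading homogeneous part as $\partial_JF$. Its degree is below $\kappa$, so it cannot vanish on a grid with $\kappa+1$ points in each coordinate. Thus $\Phi>0$.

The function $\Phi$ is continuous. By compactness, it is at least a constant $c>0$ on $\{\|F\|=1\}\times[-1,1]^{\mathcal J}\times[0,1]$. Now take $F$ to be the part of $\Psi$ in $V$, whose norm is $a_J$. The largest difference of effects over $\nu$ equals $d\,\Phi(F,z,d)\ge ca_Jd$. ∎

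### C.4 The Information in a Whole Network

Consider two stock models with source laws $P^\pm$. In each, put $\xi_v=q_vp_v(x_v)-1$, so that $|\xi_v|\le\zeta$. For connected $B$, let
$$
g(B,x)=\mathbb E_x\prod_{v\in B}\xi_v=\theta(B,x)\prod_{v\in B}q_v .
$$
All sums over $B$ below run over connected sets of the source. The choice of $\zeta$ gives
$$
\sum_{B\ni v,\ |B|=k}(2^D\zeta)^{k}\le\alpha^k.\tag{8}
$$

**Lemma 5.** *Let $b_v=\sum_{B\ni v}2^{D|B|}\max_x|g^+(B,x)-g^-(B,x)|$. Then*
$$
\mathrm{KL}(P^+\|P^-)\le8\sum_vb_v^2.
$$

*Proof.* Fix $x$. For any set $U$ of recorded vertices and $v\in U$, define
$$
\Xi(U)=\mathbb E_x\prod_{w\in U}(1+\xi_w),\qquad\rho(U,v)=\frac{\Xi(U)}{\Xi(U\setminus v)}.
$$
The ratio is an average of $1+\xi_v$ with positive weights, so $\rho\ge1/2$.

Expand the product over subsets of $U$. Grouping the subsets that contain $v$ by the component of $v$ gives
$$
\rho(U,v)=1+\sum_{v\in B\subseteq U}g(B,x)\,\frac{\Xi(U\setminus N[B])}{\Xi(U\setminus v)}.\tag{9}
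$$
Deleting vertices one at a time writes the last fraction as a product of terms $1/\rho(U',w)$, one for each $w\in(U\cap N[B])\setminus v$.

Let $h_v=\max_{U\ni v,\,x}|\rho^+(U,v)-\rho^-(U,v)|$. Each reciprocal is at most $2$ and differs between the models by at most $4h_w$. The fraction in (9) is therefore at most $2^{D|B|}$, and it differs between the models by at most $2^{D|B|}\sum_{w\in N[B]}h_w$. Subtracting the two versions of (9) yields
$$
h_v\le b_v+\sum_w\Gamma_{vw}h_w,\qquad\Gamma_{vw}=\sum_{B:\ v\in B,\ w\in N[B]}(2^D\zeta)^{|B|}.
$$

By (8), each row sum of $\Gamma$ is at most $D\sum_{k\ge1}k\alpha^k\le1/2$. The same bound holds for column sums, since a set with $w\in N[B]$ contains one of the at most $D$ vertices of $N[\{w\}]$. The Schur test gives $\|\Gamma\|_{2\to2}\le1/2$. Hence $\|h\|_2\le2\|b\|_2$.

Finally, order the recorded vertices topologically, and let $U$ be the initial segment ending at $v$. By (6), the conditional probability of $x_v$ given the earlier values is $\rho(U,v)/q_v$. The $\chi^2$ divergence between the two conditional laws is thus at most $2h_v^2$. The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(P^+\|P^-)\le2\|h\|_2^2\le8\|b\|_2^2$. ∎

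### C.5 Completing the Proof

Fix $J$ with $a_J>0$. Let $n_0\le Cn$ be the number of recorded source vertices. Put
$$
k=\min\{s,\lceil\log_2(4n_0)\rceil\}\le C\ell,\qquad K=\kappa k,\qquad\gamma=2\kappa(\kappa+2).
$$
Lemma 3 with $\beta=\eta/2$ applies to every $0<d\le c\ell^{-\gamma/2}$. Add the background from Lemma 4. The resulting models have effects at least $ca_Jd$ apart. By additivity, their parameters differ by $d$ at $J$ and agree at every other motif with at most $K$ vertices.

We bound $b$ by separating small and large sets.

*Sets with $|B|\le k$.* Their bodies have at most $K$ vertices. By (2), $g^+(B,x)=g^-(B,x)$ unless $B$ is a copy of $J$. For a copy, $|B|\le\kappa$ and the difference is at most $q^{2\kappa}d$. At most $\kappa m_J$ vertices lie in a copy, and each lies in boundedly many. This part of $b$ has squared norm at most $Cm_Jd^2$.

*Sets with $|B|>k$.* There are none if $k=s$. Otherwise, $|g^\pm|\le\zeta^{|B|}$ and (8) show that they contribute at most $2\sum_{j>k}\alpha^j\le8^{-k}$ to each $b_v$. This part has squared norm at most $n_0(4n_0)^{-6}$.

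Lemma 5 now gives $\mathrm{KL}(P^+\|P^-)\le Cm_Jd^2+1/4$. Choose $d=c'/\sqrt{m_J+\ell^\gamma}$ with $c'$ a sufficiently small constant. Then Lemma 3 applies and the divergence is at most $1/2$.

By Pinsker's inequality, the total variation distance is at most $1/2$. Under one of the two models, any estimator therefore errs by at least half the difference of the effects with probability at least $1/4$. Thus $\mathcal R\ge ca_J/\sqrt{m_J+\ell^\gamma}$. Maximising over $J$ proves the lower bound in (5).

If $a_J>0$ and $m_J=0$, repeat the construction with $k=s$ and any $d>0$ allowed by Lemma 3. Then $b=0$, so the source laws coincide while the effects differ. This proves necessity of the identification condition. ∎

## Appendix D. Proof of Theorem 2

A target cone contains outcome motifs and three state motifs: a single $X$, a linked pair, and the triple $\triangle$. In $\triangle$, three states read the three pairs formed from three shocks. The product of $\theta_\triangle$ and the treated outcome motif with all states equal to $1$ has coefficient one in $\Psi$. Hence $a_\triangle\ge1$, and all weights are bounded.

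In each source, $X_j$ reads $H_{j-1}$ and $H_{j+1}$. Every target motif other than $\triangle$ therefore has at least $n/2$ copies.

In a hexagon, the two sets of alternate states are copies of $\triangle$. So $m_\triangle=n/3$ and $s=3$, and Theorem 1 gives part 1.

In an odd cycle of length at least five, a connected triple reads four shocks, so $m_\triangle=0$. For pentagons $s=5$, which gives part 2. The lower bound and the non-identification in part 3 also follow from Theorem 1.

For the upper bound in part 3, let $F(h,h')$ be the probability that $X=1$ given neighbouring shocks $h,h'$, minus $\frac12$. This kernel is symmetric and bounded by $\frac12$. As an operator on $L^2$ of the shock distribution, it has real eigenvalues $\lambda_j$ with $\sum_j\lambda_j^2\le\frac14$.

Write $\sigma_k=\sum_j\lambda_j^k$. For $k\ge3$, the integral of the cyclic product $F(h_1,h_2)\cdots F(h_k,h_1)$ equals $\sigma_k$ (Lovász 2012, Section 7.5). Thus $\theta_\triangle=\sigma_3$. On a cycle of odd length $k$, steps of size two visit every node, so $\prod_j(X_j-\frac12)$ has mean $\sigma_k$. Averaging over the $16^K$ independent cycles of that length gives an estimate $\hat\sigma_k$ with root mean squared error at most $4^{-K}$.

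The Chebyshev polynomial $\mathsf T_K$ is odd, is bounded by one on $[-1,1]$, and has $|\mathsf T_K'(0)|=K$. Its three-term recurrence bounds the sum of its absolute coefficients by $3^K$. Hence
$$
\frac{z^2\mathsf T_K(z)}{\mathsf T_K'(0)}=z^3-\sum_{k=5,7,\dots,K+2}c_kz^k,\qquad\sum_k|c_k|\le3^K.
$$
Summing over the eigenvalues gives $|\sigma_3-\sum_kc_k\sigma_k|\le1/(4K)$.

Estimate $\theta_\triangle$ by $\sum_kc_k\hat\sigma_k$, clipped to $[-1,1]$. Its root mean squared error is at most $1/(4K)+(3/4)^K$. Estimate the other motifs as in Section 4. Since $K\asymp\log n$, inequality (7) gives $\mathcal R\le C/\log n$. ∎
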